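\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lemm}[Prop]{Lemma}
\newtheorem{Theo}[Prop]{Theorem}
\newtheorem{Coro}[Prop]{Corollary}
\theoremstyle{definition}
\newtheorem{Defi}[Prop]{Definition}
\newtheorem{Nota}[Prop]{Remark}
\newtheorem{Ejem}[Prop]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{\sc Wasserstein consensus in high dimension. The rank of the barycenter of white sample covariances.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $k$ units fits a centered normal law to $n$ independent observations from $N(0,I_d)$, and the fits are merged through their Wasserstein barycenter, with equal weights and no trimming. We determine this consensus when $k\to\infty$ and $d/n\to\infty$, with no other relation between the parameters. Up to a vanishing relative error in trace norm, its covariance is a multiple of the pooled covariance soft-thresholded at an explicit level. We also find its rank. Let $\tau=kn(n+1)^2/d^3$. If $\tau\to0$, the rank is asymptotic to $c_0(n+1)^{3/5}(kn)^{2/5}(1+\sqrt{kn/d})^{-1/5}$, with $c_0\approx0.615$. If $\tau$ has a positive limit, the rank is $d-o(d)$ exactly when that limit is at least $16$. Thus the barycenter needs a number of units of order $(d/n)^3$ to reach almost all directions, while pooling needs $d/n$. As a limiting case, the solution of the Max-Cut semidefinite program for an $N\times N$ GOE matrix has rank asymptotic to $2^{3/5}c_0N^{2/5}$. This proves an exponent predicted in the theory of vector spin glasses.
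\end{abstract}

\noindent{\small\textsc{AMS Subject Classification:} Primary 60B20, 62H12. Secondary 49Q22, 90C22.}

\noindent{\small\textsc{Keywords:} Wasserstein barycenter, distributed estimation, sample covariance, phase transition, random semidefinite program.}

\section{Introduction.}

When data are processed at separate sites, the local estimates have to be merged into one. \'Alvarez-Esteban, del Barrio, Cuesta-Albertos and Matr\'an \cite{Wide} proposed to do so with the Wasserstein barycenters of Agueh and Carlier \cite{AC}, possibly after trimming. They made the method practical for location-scatter models, where each unit reports a mean and a covariance matrix. Their case for the barycenter rests largely on shape and size. It avoids the swelling caused by averaging covariances, and it cannot be degenerate if the inputs have densities. Their last example compares a consensus of subsample estimates with the estimate from the whole sample. This raises a basic question: how is the consensus related to the pooled estimate, and what does it lose?

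We answer the question when no unit has enough data to see every direction, so that the local estimates are singular and aggregation is indispensable. Think of $k$ hospitals, each recording $d$ variables on $n\ll d$ patients. We take the simplest model, in which all observations are independent with law $N(0,I_d)$. Unit $i$ stores its data as the rows of an $n\times d$ matrix $G_i$ and reports $P_i=N(0,S_i)$, where $S_i=G_i^TG_i/n$. A {\it barycenter} is a minimizer of
\[
\nu\longmapsto\frac1k\sum_{i=1}^k\mathcal W_2^2(\nu,P_i)
\]
over the probabilities on $\R^d$ with finite second moment. We write $\bar\Sigma$ for its covariance and $\hat S=k^{-1}\sum_iS_i$ for the pooled covariance.

Theorem \ref{main} shows that, as $k\to\infty$ and $d/n\to\infty$, the barycenter performs a principal component analysis of the pooled data. The matrix $\bar\Sigma$ is close to a multiple of $(\hat S-\theta I)_+$, for an explicit $\theta$, and the two matrices have asymptotically the same rank. In orders of magnitude,
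\begin{equation}\label{orders}
\rank\bar\Sigma\asymp
\begin{cases}
nk^{2/5}, & k\le d/n,\\
n^{9/10}k^{3/10}d^{1/10}, & d/n\le k\le (d/n)^3,\\
d, & k\ge (d/n)^3,
\end{cases}
\end{equation}
whereas $\rank\hat S=\min(kn,d)$. We obtain the exact constants, including the position of the transition to almost full rank. In this model the leading directions of $\hat S$ are pure sampling noise. Well below the transition, the consensus of estimates of a spherical law is therefore concentrated on a small subspace selected by that noise.

The statistical theory of Gaussian barycenters includes limit theorems in fixed dimension (Kroshnin, Spokoiny and Suvorikova \cite{KSS}) and dimension-free rates for well conditioned inputs (Le Gouic et al.\ \cite{LPRS}). Maunu, Le Gouic and Rigollet \cite{MLR} use barycenters of rank one matrices for matrix recovery. The bias due to small samples within units has been studied on the line, see Bigot et al.\ \cite{BGKL} and Peng et al.\ \cite{Peng}. These results do not describe the spectrum or the rank in the present regime.

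Our problem is equivalent to a semidefinite program. The bound of Barvinok \cite{Bar} and Pataki \cite{Pat} gives it a solution of rank at most $\sqrt{kn(n+1)}$. For $n=1$ and $d\to\infty$ it becomes the Max-Cut relaxation with Gaussian couplings, whose solution is the ground state of the Sherrington--Kirkpatrick model with infinitely many spin components. Montanari and Sen \cite{MS} found the leading order of its value. Hastings \cite{Has} and Aspelmeier and Moore \cite{AM} predicted, by non-rigorous arguments and simulation, that $N$ spins occupy a space of dimension of order $N^{2/5}$. We know of no earlier proof. Corollary \ref{goe} gives one, with the constant and the second term of the value.

Section \ref{prel} recalls the semidefinite formulation. Section \ref{results} states the main theorems, and Section \ref{comp} evaluates the rank. The proofs are in Section \ref{proofs}.

We end with some notation. Throughout,
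\[
N=kn,\qquad y=d/N,\qquad \omega=1+\sqrt y,\qquad \tau=kn(n+1)^2/d^3 .
\]
The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Singular values $s_1\ge s_2\ge\cdots$ are in decreasing order, and $\ip AB=\tr A^TB$. The coordinates of $\R^N$ form $k$ consecutive blocks of size $n$. If $V$ has $N$ rows, $V_i$ is its $i$-th block of rows, and $\cD$ is the projection onto block-diagonal matrices. Limits are taken along sequences of parameters. Relations $\lesssim$, $\asymp$, $\sim$ and $o(\cdot)$ between random quantities hold with probability tending to one. For matrices they refer to the operator norm unless another is named.

\section{Barycenters of estimated covariances}\label{prel}

Let $G$ be the $N\times d$ matrix with blocks $G_i$, and let $W=GG^T/N$. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_N$, and the nonzero ones are those of $\hat S=G^TG/N$. Put
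\[
\cZ=\{Z\in\R^{N\times N}:\ Z\succeq0,\ \cD(Z)=I\}.
\]
The next result is a form of the known equivalence between barycenters, multimarginal couplings and Procrustes problems (see \cite{AC,BJL,MPZ}). The program in it was studied by Bandeira, Kennedy and Singer \cite{BKS}.

\begin{Prop}\label{sdp}
Assume that every $G_i$ has rank $n$. There is a block-diagonal $\Lambda\succeq W$ such that $(\Lambda-W)Z=0$ for every maximizer $Z$ of $\ip WZ$ on $\cZ$. The covariance of any barycenter equals $G^TZG/(k^2n)$ for some maximizer $Z$, and has the same rank as $Z$.
\end{Prop}

\begin{proof}
The first assertion is semidefinite duality, as $I$ is strictly feasible. The diagonal blocks of $\Lambda$ dominate those of $W$, so $\Lambda\succ0$. Hence $G^T$ is injective on $\ker(\Lambda-W)$, and $\rank G^TZG=\rank Z$ for every maximizer.

Barycenters are the laws of $\bar X=k^{-1}\sum X_i$ under couplings of $P_1,\dots,P_k$ that maximize $\E|\bar X|^2$ \cite{AC}. In any coupling we can write $X_i=G_i^T\zeta_i/\sqrt n$. The covariance $Z$ of $(\zeta_1,\dots,\zeta_k)$ then lies in $\cZ$, and Gaussian couplings produce all of $\cZ$. The covariance of $\bar X$ is $G^TZG/(k^2n)$, with trace $\ip WZ/k$.
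\end{proof}

\section{The consensus in high dimension}\label{results}

Define a level $\theta$ and a count $r$ by
\begin{equation}\label{theta}
\sum_{j=1}^N(\lambda_j-\theta)_+=\frac{(n+1)\omega}2,\qquad r=\#\{j:\lambda_j>\theta\}.
\end{equation}
Both depend on the data only through the pooled covariance.

\begin{Theo}\label{main}
Let the observations be independent $N(0,I_d)$ vectors, and let $k\to\infty$ and $d/n\to\infty$. With probability tending to one, the covariance of every barycenter satisfies
\begin{equation}\label{shape}
\Big\|\bar\Sigma-\frac{2n\omega}{n+1}(\hat S-\theta I)_+\Big\|_*=o(n\omega^2),\qquad \tr\bar\Sigma\sim n\omega^2,
\end{equation}
and
\begin{equation}\label{rank}
\rank\bar\Sigma\sim r .
\end{equation}
\end{Theo}

Here $n$ may be fixed or grow. Statement (\ref{rank}) concerns the exact rank. It does not follow from (\ref{shape}), which would allow many small positive eigenvalues.

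Most of the proof uses only the orthogonal invariance of $W$ and some properties of the spectrum of $H=(\lambda_1I-W)/\omega$. We isolate them.

\begin{Defi}\label{edge}
Given $0=\eta_1\le\dots\le\eta_N$, define $\ep$ by $\sum_j(\ep-\eta_j)_+=(n+1)/2$ and let $r=\#\{j:\eta_j<\ep\}$. A sequence of such spectra has a {\it regular edge} if
\begin{itemize}
\item[(E1)] $\eta_N\lesssim1$, $\ep\to0$, $r\lesssim n/\ep$ and $r\lesssim N\ep^{3/2}$;
\item[(E2)] $\#\{j:\eta_j\le\eta\}\lesssim r(\eta/\ep)^{3/2}$ for $\ep\le\eta\le1/2$, and $\#\{j:|\eta_j-\ep|\le\delta\ep\}=o(r)$ whenever $\delta\to0$;
\item[(E3)] $N^{-1}\sum_j(\eta_j+\ep)^{-1}\to1$.
\end{itemize}
\end{Defi}

\begin{Theo}\label{invariant}
Let $H=U\,\mathrm{diag}(\eta_1,\dots,\eta_N)\,U^T$, where $U$ is a Haar orthogonal matrix and the spectrum has a regular edge. Put
\[
Y_0=\frac2{n+1}(\ep I-H)_+,\qquad v=\frac{n+1}4\|Y_0\|_F^2 .
\]
With probability tending to one,
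\begin{equation}\label{value}
\min_{Z\in\cZ}\ip HZ/N=\ep-v+o(\ep),
\end{equation}
and every minimizer satisfies $\|Z/N-Y_0\|_*=o(1)$ and $\rank Z\ge(1-o(1))r$.
\end{Theo}

The form of $Y_0$ comes from a competition. Take $Y\succeq0$ of trace one, supported on eigenvectors with small $\eta_j$. The diagonal blocks of $NY$ fluctuate around the identity, and correcting them costs about $(n+1)\|Y\|_F^2/4$. Using more eigenvectors lowers this cost but raises $\ip HY$. The sum of the two terms is minimized at $Y_0$.

\subsection{Location-scatter families}

The units need not report normal laws. Let $X_0$ have a rotation invariant law with covariance $I_d$.

\begin{Coro}
For the same Gaussian data, Theorem \ref{main} remains true if unit $i$ reports the law of $m_i+S_i^{1/2}X_0$, for arbitrary $m_i\in\R^d$.
\end{Coro}

\begin{proof}
The $m_i$ only translate the barycenter. Every coupling still gives an element of $\cZ$, so it suffices to realize a maximizer $Z$. Its rank is at most $d$, hence $Z=VV^T$ with $V\in\R^{N\times d}$. By polar decomposition, $G_i^TV_iX_0/\sqrt n$ has the law of $S_i^{1/2}X_0$.
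\end{proof}

This covers units that estimate both the mean and the covariance from $n+1$ observations.

\begin{Nota}
For data from $N(0,\Sigma)$ the matrix $W$ is still orthogonally invariant. Theorem \ref{invariant} then applies whenever a rescaling of $\lambda_1I-W$ has a regular edge. We prove the upper bound on the rank only for white data, and we do not treat data-driven trimming.
\end{Nota}

\section{Computation of the rank}\label{comp}

The Marchenko--Pastur law turns (\ref{theta}) into explicit formulas. Let $\xi$ have the semicircle law on $[-2,2]$, and set
\[
c_0=\tfrac23\,\pi^{-2/5}(15/8)^{3/5}\approx0.615 .
\]

\begin{Coro}\label{explicit}
Under the assumptions of Theorem \ref{main}, the following hold in probability.
\begin{itemize}
\item[(a)] If $\tau\to0$, then
\[
\rank\bar\Sigma\sim c_0\,(n+1)^{3/5}(kn)^{2/5}\big(1+\sqrt{kn/d}\big)^{-1/5}.
\]
\item[(b)] If $\tau\to\tau_0\in(0,\infty)$, let $a$ solve $\E(\xi-a)_+=\sqrt{\tau_0}/2$. The empirical spectral distribution of $d\bar\Sigma/n$ converges to the law of $2(\xi-a)_+/\sqrt{\tau_0}$, and $\rank\bar\Sigma/d\to\Pb(\xi>a)$. This limit equals one if and only if $\tau_0\ge16$.
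\item[(c)] If $\tau\to\infty$, then $\rank\bar\Sigma/d\to1$.
\end{itemize}
\end{Coro}

By passing to subsequences, these three cases give (\ref{orders}).

\begin{Ejem}
With $d=100$ and $n=10$, the pooled covariance is nonsingular as soon as $k=10$. The value $\tau=16$ corresponds to about $13\,200$ units. This only illustrates the asymptotic threshold and is not a finite sample bound.
\end{Ejem}

Since $d$ may grow arbitrarily fast, the Gaussian orthogonal ensemble is a limiting case.

\begin{Coro}\label{goe}
Let $A$ be an $N\times N$ GOE matrix with off-diagonal variance $1/N$. As $N\to\infty$, with probability tending to one,
\[
\max\{\ip AZ:\ Z\succeq0,\ Z_{jj}=1\text{ for all }j\}=2N-\Big(\frac57\Big(\frac{15\pi}4\Big)^{2/5}+o(1)\Big)N^{3/5},
\]
and every maximizer has rank $(2^{3/5}c_0+o(1))N^{2/5}$, where $2^{3/5}c_0\approx0.932$.
\end{Coro}

\section{Technical details and proofs}\label{proofs}

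We first construct nearly optimal primal and dual solutions. Two estimates that are uniform over positive semidefinite matrices then transfer their properties to the true solutions. The upper bound on the rank also needs a lower bound on $\Lambda$, which we obtain by deleting one observation.

\subsection{Supplementary results on random matrices}

We use the following standard tools, for which see \cite{Led,Ver}: Gaussian concentration, Anderson's inequality, volume bounds for nets, and Talagrand's comparison of subgaussian with Gaussian processes. An $L$-Lipschitz function on $SO(N)$, for the Frobenius distance, is subgaussian about its mean with scale $CL/\sqrt N$. For a locally Lipschitz function of a standard Gaussian vector, Pisier's inequality states that $\|F-\E F\|_{L^p}\le C\sqrt p\,\|\nabla F\|_{L^p}$.

We also need two facts about a standard Gaussian matrix $\Gamma$.
\begin{itemize}
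\item[(G1)] If $\Gamma$ is $n\times q$ and $A$ is a fixed $q\times q$ matrix, $q\ge n$, then all $n$ singular values of $\Gamma A$ are within $C\|A\|(\sqrt n+u)$ of $\|A\|_F$, with probability at least $1-2e^{-u^2}$.
\item[(G2)] If $\Gamma$ is $N\times q$, $q\le N$, then $U'=\Gamma(\Gamma^T\Gamma)^{-1/2}$ is a uniform orthonormal frame. The event $\|U'-\Gamma/\sqrt N\|\le3\sqrt{q/N}$ has probability at least $1-2e^{-2q}\ge1/2$. It depends only on $\Gamma^T\Gamma$, so it is independent of $U'$.
\end{itemize}

\begin{Lemm}\label{wishart}
Under the assumptions of Theorem \ref{main}, with probability tending to one, $H=(\lambda_1I-W)/\omega$ has a regular edge and $\lambda_1=\omega^2+o(\omega)$. The count $r$ has the asymptotics stated for the rank in Corollary \ref{explicit}. Moreover:
\begin{itemize}
\item if $\tau\to0$, then $r\ep\sim5(n+1)/4$, $v\sim2\ep/7$ and $\lambda_1=\omega^2+o(\omega\ep)$;
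\item if $\tau$ is bounded, then $\ep\lesssim k^{-1/3}$;
\item if $\tau\to\infty$, then $r=d$.
\end{itemize}
\end{Lemm}

\begin{proof}
We may assume that $y$ and $\tau$ converge in $[0,\infty]$. Let $p=\min(N,d)$. Let $\mu_y$ be the law with an atom $(1-y)_+$ at zero and density
\[
\frac1{2\pi x}\sqrt{(\omega^2-x)(x-(1-\sqrt y)^2)},
\]
and define $\gamma_j$ by $N\mu_y[\gamma_j,\infty)=j-1/2$. Then
\begin{equation}\label{rigid}
|\lambda_j-\gamma_j|\lesssim\sqrt y\,p^{-3/5}\qquad\text{for all }j\le p/2 .
\end{equation}
When $\max(N,d)\le p^4$, this is a weak form of the eigenvalue rigidity theorem of \cite{BEKYY}. When $\max(N,d)\ge p^4$, the centered and rescaled $p\times p$ Wishart matrix is within $o(1)$ of the GOE in total variation \cite{BDER,JL}. So (\ref{rigid}) transfers from the case $\max(N,d)=p^4$, since the rescaled $\gamma_j$ change by $O(p^{-3/2})$. The usual bounds on extreme singular values give $\eta_N\lesssim1$.

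We have $\omega^2-\gamma_j\asymp\sqrt y(j/p)^{2/3}$. For $u=o(\sqrt y)$,
\[
N\mu_y[\omega^2-u,\infty)\sim\tfrac23\,b\,u^{3/2},\qquad b=Ny^{1/4}/(\pi\omega^2).
\]

Suppose that $\tau\to0$, and let $u$ solve $\frac4{15}bu^{5/2}=(n+1)\omega/2$. Then $(u/\sqrt y)^{5/2}\asymp k^{-1}+\sqrt\tau$, which tends to zero and is at least $c/p$. The error in (\ref{rigid}) is therefore $o(u)$. Hence $\omega\ep\sim u$ and $r\sim\frac23bu^{3/2}$. This gives the formulas for $r$ and $r\ep$, together with (E1) and (E2). The formula for $v=(n+1)^{-1}\sum(\ep-\eta_j)_+^2$ follows from
\[
\int_0^1(1-x)^2\sqrt x\,dx=\frac47\int_0^1(1-x)\sqrt x\,dx .
\]
Also $\ep^{5/2}\asymp k^{-1}(1+y^{-1/2})^{1/2}\lesssim k^{-5/6}$, because $1/y\lesssim k^{2/3}$.

If $\tau$ has a positive or infinite limit, then $y\to0$. The matrix $(\hat S-I)/\sqrt y$ has a semicircular limit and norm $2+o(1)$. With $\theta=1+a'\sqrt y$, equation (\ref{theta}) reads $\E(\xi-a')_+\sim\sqrt\tau/2$. The claims on $r$ follow. Here $r\asymp d$, $\ep\asymp n/d$ and $k\asymp\tau\ep^{-3}$, which give (E1), (E2) and the bound on $\ep$.

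Finally, $\int\omega(\omega^2-x)^{-1}\mu_y(dx)=1$ for every $y$. Thus (E3) follows from convergence of the empirical spectral distribution, with uniform integrability supplied by (E1) and (E2).
\end{proof}

\subsection{Nearly optimal primal and dual solutions}

Until the end of Subsection \ref{proofinv} we work in the setting of Theorem \ref{invariant}. We call $Y$ {\it feasible} if $NY\in\cZ$. A feasible $Y$ has trace one and $\|Y\|\le k/N=1/n$. Note that $\tr Y_0=1$, $\|Y_0\|\le2\ep/(n+1)$, $v\le\ep/2$ and $r\asymp n/\ep$.

Put $\beta=\log(1/\ep)$ and $m=\lceil r\ep^{-1/10}\rceil$. By (E1) and (E2),
\begin{equation}\label{scales}
k\gtrsim\ep^{-5/2},\qquad m/N\lesssim\ep^{7/5},\qquad m^2=o(Nn),\qquad \eta_{m+1}\gtrsim\ep^{14/15}.
\end{equation}
Let $U_1$ consist of the first $m$ columns of $U$ (here the index does not denote a block of rows), and let $P=U_1U_1^T$. Let $R$ be the inverse of $H$ on the range of $I-P$, and zero on the range of $P$. Define
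\[
R_\beta=\min(R,\beta),\qquad \chi=\frac{\tr R_\beta}{N-m},\qquad R^\circ=R_\beta-\chi(I-P).
\]
By (E1)--(E3), $\tr R/N\to1$ and $\tr(R-R_\beta)/N\lesssim\beta^{-1/2}$. So $\chi\to1$.

Write $U_1=\Gamma(\Gamma^T\Gamma)^{-1/2}$ as in (G2). Given $\Gamma$, the matrices $R$, $R_\beta$ and $R^\circ$ are conjugates of fixed matrices by a uniform rotation of the range of $I-P$. In particular, for vectors $z,z'$ determined by $\Gamma$,
\begin{equation}\label{subg}
z^TR^\circ z'\ \text{ is centered and subgaussian with scale }\ C\beta|z||z'|/\sqrt N .
\end{equation}
Let $A_0=(U_1^TY_0U_1)^{1/2}$, a deterministic diagonal matrix, and $M_i=\Gamma_iA_0^2\Gamma_i^T$. Obtain $D_i$ from $(M_i-I)/2$ by clipping its eigenvalues to $[-\beta\sqrt\ep,\beta\sqrt\ep]$. Finally, set
\[
D=\mathrm{diag}(D_1,\dots,D_k),\qquad J=R_\beta DP,\qquad T=I+J .
\]

\begin{Lemm}\label{blocks}
With probability tending to one:
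\begin{itemize}
\item[(a)] $\tr D=o(N\ep)$ and $\|\cD(Y_0)-(I+2D)/N\|_*=o(\sqrt\ep)$;
\item[(b)] $PDP=(\ep I-H)_++o(\ep)$ and $PD^2P=vP+o(\ep)$;
\item[(c)] $R^{1/2}DR^{1/2}=o(1)$;
\item[(d)] $PDRDP=vP+o(\ep)$ and $PD(R-R_\beta)DP=o(\ep)$;
\item[(e)] $\|\cD(R^\circ DPXP)\|_*\lesssim\beta\sqrt\ep\,\min(\|X\|_*,\sqrt n\|X\|_F)$ for all $X$;
\item[(f)] if $\log k\lesssim m$, then $\max_i\|J_i\|\lesssim\beta\sqrt{\ep m/N}$.
\end{itemize}
\end{Lemm}

\begin{proof}
By (G1), $\|M_i-I\|\le C(\sqrt{\ep x}+\ep x)$ with probability at least $1-2e^{-x}$, for $x\ge1$. So in every fixed $L^p$ the clipping error is smaller than any power of $\ep$.

(a) The mean of $\tr D$ is due only to clipping. Its standard deviation is at most $n\beta\sqrt{k\ep}=o(N\ep)$. The second claim follows from (G2), as $\sqrt{m/N}=o(\sqrt\ep)$.

(b) Fix a unit vector $z\in\R^m$ and put $g_i=\Gamma_iz$. Wick's formula gives
\[
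\E\,g_i^T(M_i-I)g_i=n(n+1)z^TA_0^2z,\qquad \E\|M_i-I\|_F^2=4nv .
\]
Resampling the component $g_i$ of $\Gamma_i$ makes $M_i$ independent of $g_i$. It changes $M_i$ by $O(n\|A_0\|^2)=O(\ep)$ in operator norm, in every fixed $L^p$. Hence $\E|(M_i-I)g_i|^2=4nv+o(n\ep)$. Thus the means of
\[
F_1=\frac1N\sum_ig_i^TD_ig_i,\qquad F_2=\frac1N\sum_i|D_ig_i|^2
\]
are $\frac{n+1}2z^TA_0^2z+o(\ep)$ and $v+o(\ep)$.

The matrix $D_i$ is a Lipschitz function of $M_i^{1/2}$, and $B\mapsto(BB^T)^{1/2}$ is Lipschitz in Frobenius norm. So $\Gamma_i\mapsto D_i$ is $C\sqrt{\ep/n}$-Lipschitz. The gradients of $F_1$ and $F_2$ are therefore bounded by
\[
\frac CN\Big(\beta\sqrt\ep\,\Big(\sum_i|g_i|^2\Big)^{1/2}+\sqrt{\ep/n}\,\Big(\sum_i|g_i|^4\Big)^{1/2}\Big).
\]
For $p\asymp m$, the two square roots have $L^p$ norms $O(\sqrt N)$ and $O(\sqrt{Nn}+m)=O(\sqrt{Nn})$. By Pisier's inequality, $F_1$ and $F_2$ are within $C\beta\sqrt{\ep m/N}=o(\ep)$ of their means, except with probability $e^{-3m}$. A $1/4$-net makes this uniform in $z$. Finally, $U_1=N^{-1/2}\Gamma(I+o(1))$.

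(c) Condition on $\Gamma$ and work in the eigenbasis of $H$. We must bound a quadratic form on the ellipsoid that is the image of the unit ball under $R^{1/2}$. Its mean is $o(\ep)\|R\|$ by (a) and (b). Its centered increments between $x$ and $x'$ are subgaussian with scale $C\|D\|\|R\|^{1/2}|x-x'|/\sqrt N$. Talagrand's comparison bounds the expected supremum by
\[
C\|D\|\|R\|^{1/2}(\tr R/N)^{1/2}\lesssim\beta\ep^{1/30}.
\]

(d) Let $B$ be $R$ or $R-R_\beta$, and let $z$ be a unit vector in the range of $(I-P)DP$. Given $\Gamma$, we have $\E z^TBz=\tr B/(N-m)$, and $(z^TBz)^{1/2}$ has subgaussian scale $C(\|R\|/N)^{1/2}$. That range has dimension at most $m$, and $m\|R\|/N\to0$. By a net, $z^TBz=\tr B/N+o(1)$ uniformly. Now use $PD(I-P)DP=vP+o(\ep)$, which follows from (b).

(e) By (b), $\|DP\|\lesssim\sqrt\ep$, which gives the bound by $\|X\|_*$. For the other bound fix $B=DPXP$. By (\ref{subg}), $\E\|\cD(R^\circ B)\|_F^2\lesssim\beta^2n\|B\|_F^2/N$. So the mean trace norm is at most $C\beta\sqrt n\|B\|_F$. The trace norm is a $C\beta\|B\|_F$-Lipschitz function of the rotation. Hence it obeys the same bound, with a larger $C$, except with probability $e^{-Nn}$. Take a net in the space of matrices $PXP$, whose dimension is $m^2=o(Nn)$.

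(f) We have $J=R^\circ DP+\chi(DP-PDP)$. For the first term use (\ref{subg}), nets and a union bound over the blocks. For the second, every block of rows of $U_1$ has norm $O(\sqrt{m/N})$.
\end{proof}

We record two consequences:
\begin{equation}\label{J}
J=DP+R^\circ DP+o(\sqrt\ep),\qquad \|J\|\lesssim\beta\sqrt\ep .
\end{equation}

\begin{Prop}\label{cert}
Let $\tilde H=(H-\ep I)_+$. There is $\kappa\to0$ such that, with probability tending to one,
\begin{equation}\label{C}
\mathsf C:=H+D-(\ep-v-\kappa\ep)I\ \succeq\ (1-\kappa)\,T^T\tilde HT .
\end{equation}
Moreover (\ref{value}) holds, and $\ip{\mathsf C}Y=o(\ep)$ for every feasible $Y$ that minimizes $\ip HY$.
\end{Prop}

\begin{proof}
For a unit vector $x$ put
\[
x_1=Px,\qquad a=H^{1/2}(I-P)x,\qquad b=R^{1/2}Dx_1,\qquad b'=H^{1/2}Jx .
\]
By Lemma \ref{blocks}(d), $|b|^2=v|x_1|^2+o(\ep)$ and $|b-b'|^2=o(\ep)$. In particular,
\begin{equation}\label{JHJ}
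J^THJ=vP+o(\ep).
\end{equation}
Parts (b) and (c), together with $\ep=o(\eta_{m+1})$, give
\begin{align*}
x^T(H+D-(\ep-v)I)x&=x_1^T\tilde Hx_1+|a+b|^2+o(|a|^2+\ep)\\
&\ge x_1^T\tilde Hx_1+(1-o(1))|a+b'|^2-o(\ep).
\end{align*}
This proves (\ref{C}). For feasible $Y$ we have $\ip DY=\tr D/N=o(\ep)$, so the lower bound in (\ref{value}) follows.

For the upper bound we refine the construction from leading eigenvectors in \cite{MS}. Take $V=(I-J)U_1A_0$. Since $\ip H{Y_0}=\ep-2v$, (\ref{JHJ}) gives $\|H^{1/2}V\|_F^2=\ep-v+o(\ep)$. As $H$ is bounded, it suffices to find $V'$ with $V'V'^T$ feasible and $\|V-V'\|_F=o(\sqrt\ep)$.

Write $\Gamma_iA_0=M_i^{1/2}O_i$ with $O_iO_i^T=I$. Then $\E\|(I-D_i)M_i^{1/2}-I\|_F^2\lesssim n\ep^2$. By (\ref{J}) and (G2), $V$ is within $o(\sqrt\ep)$, in Frobenius norm, of the matrix with blocks $(O_i-\Xi_i)/\sqrt N$, where $\Xi=\sqrt N R^\circ DU_1A_0$. Split $\Xi_i$ into its parts parallel and orthogonal to the rows of $O_i$. This shows that the distance from $O_i-\Xi_i$ to the matrices with orthonormal rows is at most
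\[
\|\Xi_iO_i^T\|_F+\sqrt n\,\|\Xi_i\|^2 .
\]
Condition on a $\Gamma$ for which Lemma \ref{blocks}(b) holds. By (\ref{subg}), bilinear forms of $\Xi_i$ in unit vectors have subgaussian scale $C\beta\ep/\sqrt n$. Only $r$ columns of $\Xi_i$ are nonzero. Hence $\E\|\Xi_iO_i^T\|_F^2\lesssim n\beta^2\ep^2$ and $\E\|\Xi_i\|^4\lesssim\beta^4\ep^2$. After summing over $i$ and dividing by $N$, the expected squared distance is $O(\beta^4\ep^2)=o(\ep)$.

The last assertion follows from (\ref{value}) and the definition of $\mathsf C$.
\end{proof}

\subsection{Two uniform estimates}

Define
\[
K=\ep^{5/4}P+H(I-P),\qquad e(Y)=\ip KY,\qquad \Theta=K^{-1}/N,
\]
and the seminorm $\rho(Y)=\min_{c\in\R}\|\cD(Y)-cI\|_*$, which vanishes on feasible matrices. By (\ref{scales}), $\tr\Theta\to1$ and $n\|\Theta\|\lesssim\ep^{5/4}$. The entries of $\Theta$ have variance $O(\|\Theta\|_F^2/N^2)$, so Markov's inequality gives
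\begin{equation}\label{Theta}
N\|\cD(\Theta)-(\tr\Theta/N)I\|_F^2\le\ep^{6/5},\qquad \rho(\Theta)\le\ep^{3/5}.
\end{equation}

To obtain uniformity we use Gaussian smoothing and the entropy inequality, as in the PAC-Bayesian treatment of random matrices by Oliveira \cite{Oli} and Zhivotovskiy \cite{Zhi}. Fix an integer $q$ and $s\ge1$. For given $U$ and $Y\succeq0$, let $\E_Y$ and $\Pb_Y$ refer to a matrix $X\in\R^{N\times q}$ such that $V=UX$ has independent $N(0,(Y+s\Theta)/q)$ columns.

\begin{Lemm}\label{transfer}
Suppose that $\E\,e^{F(U,X)}\le C_1$ for every fixed $X$. With probability at least $1-1/N$, for all $Y\succeq0$,
\[
\E_YF(U,X)\le\frac{qN}{2s}\,e(Y)+\log(C_1N).
\]
\end{Lemm}

\begin{proof}
Under $\Pb_0$ the law of $X$ does not depend on $U$. So $\E_0e^F\le C_1N$ with probability at least $1-1/N$. Now $\E_YF\le\mathrm{KL}(\Pb_Y\|\Pb_0)+\log\E_0e^F$, and the relative entropy is at most $\frac q2\ip{(s\Theta)^{-1}}Y$.
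\end{proof}

The first estimate says that, when $e(Y)$ is small, the diagonal blocks of $Y$ nearly determine it. Put $g(t)=t\sqrt{n/(n+t)}$.

\begin{Lemm}\label{lower}
There are constants $c,C>0$ with the following property. Let $1\le j\le n\le q\le n\ep^{-6/5}$ be given integers, and let $Y_1$ be $0$ or $Y_0$. With probability tending to one, every $Y\succeq0$ with $\tr Y\le2$ and $e(Y)\le cj/q$ satisfies
\[
g(t)\,s_{2t-1}(Y-Y_1)\le C\big(\rho(Y-Y_1)+\sqrt{n/q}\big)\qquad\text{for all }t\ge j .
\]
\end{Lemm}

\begin{proof}
We first show that a fixed symmetric $\Delta$ of rank at most $q+r$ satisfies
\begin{equation}\label{smallball}
\rho(U\Delta U^T)\ge c\max_{t\ge j}g(t)s_t(\Delta)-C\sqrt{n/q}\,\|\Delta\|_*,
\end{equation}
except with probability $Ce^{-cNj}$. Fix a maximizing $t$. By (\ref{scales}), $(q+r)/N\lesssim n/q$. So (G2) lets us replace the eigenvectors of $U\Delta U^T$ by independent $N(0,I/N)$ vectors. This costs the last term in (\ref{smallball}) and a factor two in probability.

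Pair the blocks and subtract within each pair, which removes the scalar in the definition of $\rho$. Passing to sums and differences of the Gaussian matrices in a pair gives
\[
N\rho\ \ge\ \sum_{i\le k/2}\|A_i\Delta'B_i^T+B_i\Delta'A_i^T\|_* .
\]
Here $A_i,B_i$ are independent standard Gaussian matrices with $n$ rows, and $\Delta'$ is the diagonal form of $\Delta$. Given the $B_i$, the right side is a norm of a Gaussian vector whose covariance increases with the squared entries of $\Delta'$. By Anderson's inequality it suffices to consider $s_t(\Delta)\Phi$, where $\Phi$ is the same sum with $\Delta'=I_t$.

In that case a summand matrix $M$ has $\E\tr M^2\ge2n^2t$ and $\E\tr M^4\lesssim n^3t(n+t)$. H\"older's inequality gives $\E\|M\|_*\gtrsim ng(t)$, while $\E\|M\|_*^2\lesssim n^2g(t)^2$. Hence $\Phi\gtrsim Ng(t)$ with probability tending to one. Moreover, $\Phi$ is $C\sqrt{Nt}$-Lipschitz on the ball $\sum_i(\|A_i\|_F^2+\|B_i\|_F^2)\le4Nt$, whose complement has probability at most $e^{-cNt}$. Gaussian concentration for a Lipschitz extension gives $\Phi\ge cNg(t)$, except with probability $Ce^{-cNg(t)^2/t}\le Ce^{-cNj/2}$. This proves (\ref{smallball}).

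Now take $s=1$ and $\Delta=XX^T-U^TY_1U$. For fixed $X$ this matrix is deterministic. Apply Lemma \ref{transfer} to a small multiple of $Nj$ times the indicator that (\ref{smallball}) fails. If the constant in $e(Y)\le cj/q$ is small enough, (\ref{smallball}) holds with $\Pb_Y$-probability at least $1/2$.

The matrix $VV^T$ is a sample covariance of $q$ Gaussian vectors with covariance $Y+\Theta$. Computing second moments, globally and in each block, and using (\ref{Theta}), we get
\[
\E_Y\|VV^T-Y\|_F\lesssim q^{-1/2},\qquad \E_Y\,\rho(VV^T-Y)\lesssim\sqrt{n/q},\qquad \E_Y\|V\|_F^2\lesssim1 .
\]
Some realization satisfies (\ref{smallball}) and these three bounds, with larger constants. We conclude by Weyl's inequality,
\[
s_{2t-1}(Y-Y_1)\le s_t(VV^T-Y_1)+t^{-1/2}\|VV^T-Y\|_F,
\]
and $g(t)\le\sqrt{nt}$.
\end{proof}

In the second estimate the coefficient of $e(Y)$ must be sharp.

\begin{Lemm}\label{upper}
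Fix $A,\delta>0$ and a sequence $\kappa\to0$. With probability tending to one,
\[
\ip EY\le(a+\delta)\,e(Y)+o(\ep),
\]
uniformly over $a\in[0,1]$, over $Y\succeq0$ with $\tr Y\le2$ and $\|Y\|\le A/r$, and over symmetric block-diagonal $E\preceq aI$ with $|\tr E|+\|E\|_F^2\le\kappa\ep N$.
\end{Lemm}

\begin{proof}
We may assume that $\delta$ is small and $\kappa\ge\ep$. It is enough to get $a+C\delta$ in place of $a+\delta$. Take $q=r$. For every fixed $s$ we have $\|Y+s\Theta\|\le(A+1)/r$ eventually. Thus, with $\Pb_Y$-probability at least $1-e^{-r/2}$,
\[
\sqrt r\,\|X\|\le\sqrt{\tr(Y+s\Theta)}+2\sqrt{A+1}.
\]
Choose the constant $s$ so large that this implies $\|X\|\le\sigma$, where $\sigma^2=(1+\delta)s/r$.

For fixed $X$, let $\mathcal O_X$ be the set of $V$ such that all singular values of every $\sqrt NV_i$ are within $\kappa^{-1/4}\sqrt\ep$ of $\|X\|_F$. Let $f_X$ be the Frobenius distance to $\mathcal O_X$. If $\|X\|\le\sigma$, then $\sqrt n\|X\|\lesssim\sqrt\ep$. So (G1) gives
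\[
\E f_X\big(\Gamma(X^TX)^{1/2}/\sqrt N\big)=o(\sqrt\ep)
\]
for a Gaussian $N\times r$ matrix $\Gamma$. Use Gaussian concentration, then (G2) and $r/N=o(\ep)$. We obtain a deterministic $b=o(\sqrt\ep)$ such that
\[
\Pb\big(f_X(UX)>b+u\big)\le2\exp\big(-Nu^2/(2\sigma^2)\big),\qquad u\ge0 .
\]
Lemma \ref{transfer} therefore applies to
\[
F=\frac{(1-\delta)N}{2\sigma^2}\,\big(f_X(UX)-b\big)_+^2\,1_{\{\|X\|\le\sigma\}} .
\]
Since $\log N/(rN)=o(\ep)$, it yields
\begin{equation}\label{dist}
\E_Y\big[f_X(V)^2;\ \|X\|\le\sigma\big]\le(1+C\delta)\,e(Y)+o(\ep).
\end{equation}

On $\{\|X\|\le\sigma\}$ write $V=V'+V''$, with $V'$ a nearest point of $\mathcal O_X$. The assumptions on $E$ give $|\ip E{V'V'^T}|\lesssim\kappa^{1/4}\ep$ and $\|EV'\|_F\lesssim\sqrt{\kappa\ep}$. Hence
\[
\ip E{VV^T}\le(a+\delta)f_X(V)^2+o(\ep).
\]
The event $\{\|X\|>\sigma\}$ adds at most $Ce^{-r/4}=o(\ep)$ to the expectation. Finally, $\E_Y\ip E{VV^T}=\ip EY+s\ip E\Theta$, and $\ip E\Theta=o(\ep)$ by (\ref{Theta}). Now apply (\ref{dist}).
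\end{proof}

\subsection{Proof of Theorem \ref{invariant}}\label{proofinv}

We first rule out large eigenvalues of significant total mass.

\begin{Lemm}\label{flat}
With probability tending to one, for every feasible $Y$ with $\ip HY\le2\ep$, the eigenvalues of $Y$ that exceed $C\ep^{1/8}/n$ add up to at most $2\ep^{1/8}$.
\end{Lemm}

\begin{proof}
Here $e(Y)\le3\ep$ and $\rho(Y)=0$. Apply Lemma \ref{lower} with $Y_1=0$, $t=j=\lceil n\ep^{1/8}\rceil$ and $q=\lceil n\ep^{-1/2}\rceil$. It gives $s_{2j-1}(Y)\lesssim\ep^{1/4}/j$. Each of the first $2j-2$ eigenvalues is at most $1/n$.
\end{proof}

Formula (\ref{value}) was proved in Proposition \ref{cert}. Let $Y$ be a feasible minimizer and put $\tilde Y=TYT^T$. By that proposition,
\begin{equation}\label{energy}
\ip{\tilde H}{\tilde Y}=o(\ep),\qquad\text{and hence}\qquad e(\tilde Y)=o(\ep).
\end{equation}

Next we compute the diagonal blocks of $\tilde Y$. We have $\tr(I-P)Y\lesssim\ep/\eta_{m+1}\lesssim\ep^{1/15}$, so $\|Y-PYP\|_*\lesssim\ep^{1/30}$. Split $Y$ according to Lemma \ref{flat}. Apply Lemma \ref{blocks}(e) with the trace norm to the part with large eigenvalues, and with the Frobenius norm to the rest. This gives $\|\cD(R^\circ DPYP)\|_*=o(\sqrt\ep)$. By (\ref{J}), with errors in trace norm,
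\[
\cD(JY)=\cD(DY)+o(\sqrt\ep)=D/N+o(\sqrt\ep).
\]
Therefore $\cD(\tilde Y)=(I+2D)/N+o(\sqrt\ep)$. By Lemma \ref{blocks}(a), the matrix $\Delta=\tilde Y-Y_0$ satisfies $\rho(\Delta)=o(\sqrt\ep)$.

Fix $\delta\in(0,1)$ and $L>1$. By (\ref{energy}), Lemma \ref{lower} applies to $\tilde Y$ with $j=\lceil\delta n\rceil$ and $q=\lceil Ln/\ep\rceil$. Thus $s_{2t-1}(\Delta)\lesssim\sqrt{\ep/L}/g(t)$ for $t\ge j$. The first $2j-2$ singular values add up to $O(\delta)$, because $\|\Delta\|\lesssim1/n$.

By (\ref{energy}) again, $\Delta$ is within $o(1)$, in trace norm, of its compression to the eigenvectors with $\eta_l\le2\ep$. There are at most $Cr$ of these. So the singular values beyond index $Cr$ add up to $o(1)$, and
\[
\|\Delta\|_*\lesssim\delta+\sqrt{\ep/L}\,\big(\log(2/\delta)+\sqrt{r/n}\big)+o(1)\lesssim\delta+L^{-1/2}+o(1).
\]
Since $\delta$ and $L$ are arbitrary and $\|J\|\to0$, we get $\|Y-Y_0\|_*=o(1)$.

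By (E2), for each $\alpha>0$ there is $c>0$ such that, eventually, at least $(1-\alpha)r$ eigenvalues of $Y_0$ exceed $c/r$. A matrix of rank below $(1-2\alpha)r$ is then at trace distance at least $\alpha c/2$ from $Y_0$. This proves the lower bound on the rank.\qed

\subsection{Proofs of Theorem \ref{main} and its corollaries}

We return to Gaussian data. The eigenvectors of $W$ can be taken Haar distributed and independent of its spectrum. By Lemma \ref{wishart}, the preceding results apply to $H=(\lambda_1I-W)/\omega$, with $\ep=(\lambda_1-\theta)/\omega$.

\begin{Lemm}\label{cavity}
If $\tau$ is bounded, there is $c\in(0,1)$ such that $\Lambda\succeq(\lambda_1-(1-c)\omega)I$ with probability tending to one.
\end{Lemm}

\begin{proof}
Let $\mathcal G$ be the event on which Lemma \ref{wishart}, Lemma \ref{flat} and (\ref{value}) hold. For a maximizer $Z$ we have $\Lambda=\cD(WZ)$, so $\|\Lambda-\lambda_1I\|\lesssim\omega k$ on $\mathcal G$. Take a $k^{-2}$-net of the unit sphere of each block, with $e^{O(n\log k)}$ points in all. The model and $\mathcal G$ are invariant under permutations of the blocks and rotations within them. It therefore suffices to show that, for some $c>0$,
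\begin{equation}\label{goal}
\Pb\big(\mathcal G,\ \Lambda_{NN}<\omega^2-(1-2c)\omega\big)\le C\exp(-cnk^{1/25}).
\end{equation}

{\it Deleting one observation.} Let $G'$ be $G$ without its last row, and let $W'=G'G'^T/N$. Given $G'$, the vector $w=(W_{lN})_{l<N}$ has law $N(0,W'/N)$. Consider the program for $W'$, in which the last block has size $n-1$. Choose optimal primal and dual solutions $Z'=V'V'^T$ and $\Lambda'$ as measurable functions of $G'$. Put
\[
h=\tfrac12\big(\ip WZ-\ip{W'}{Z'}-W_{NN}\big).
\]
The principal submatrix of $Z$ is feasible for the reduced program, so
\begin{equation}\label{gain}
\Lambda_{NN}=W_{NN}+\sum_{l<N}w_lZ_{lN}\ge W_{NN}+h .
\end{equation}

On the event in (\ref{goal}), this gives $h\lesssim\omega$, since $W_{NN}\ge\lambda_N\ge\omega^2-C\omega$. Thus $Y=(Z'\oplus1)/N$ is feasible and within $O(1/N)$ of minimizing $\ip HY$. Lemma \ref{flat} applies to it. As $\ep\lesssim k^{-1/3}$, the following properties hold:
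\begin{itemize}
\item[(i)] the spectrum of $W'$ lies in $[\omega^2-C\omega,\ \omega^2+o(\omega)]$;
\item[(ii)] $\ip{\omega^2I-W'}{Z'}=o(N\omega)$;
\item[(iii)] the eigenvalues of $Z'$ above $k^{24/25}$ add up to $o(N)$.
\end{itemize}
These depend only on $G'$. We condition on any $G'$ that has them, and fix a small $\delta>0$.

{\it Restoring the observation.} Take the spectral subspace of $V'^TV'$ for the eigenvalues at most $k^{24/25}$. Let $\Pi_0$ project onto its vectors that are orthogonal to the $n-1$ rows of $V'_k$. The Gaussian vector $\Pi_0V'^Tw$ has a covariance with trace $(1+o(1))\omega^2$ and norm $O(\omega^2k^{-1/25}/n)$. Hence, except with probability $C\exp(-c_\delta nk^{1/25})$,
\[
|\Pi_0V'^Tw|\ge(1-\delta)\omega,\qquad W_{NN}\ge y-\delta\omega .
\]
The second bound holds because $NW_{NN}$ is $\chi^2_d$. Let $z$ be the direction of $\Pi_0V'^Tw$. Appending the row $z^T$ to $V'$ gives a factor of an element of $\cZ$, so $h\ge(1-\delta)\omega$. Since $y+\omega=\omega^2-\sqrt y$, (\ref{gain}) yields
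\begin{equation}\label{first}
\Lambda_{NN}\ge\omega^2-\sqrt y-2\delta\omega .
\end{equation}
For any constant $y_0$, this proves (\ref{goal}) when $y\le y_0$.

{\it Large $y$.} It remains to improve (\ref{first}) by $c\sqrt y$ when $y>y_0$. We do so by also moving the old rows. Take $y_0$ so large that (i) puts the spectrum of $W'$ in $[y/2,2y]$. From $\Lambda'V'=W'V'$, (i) and (ii),
\[
\|\Lambda'-\omega^2I\|_F^2=\|(W'-\omega^2I)V'\|_F^2=o(Ny).
\]
The spectral projection $\Pi$ of $\Lambda'$ onto $(-\infty,\omega^2+\sqrt y]$ is therefore block-diagonal, of rank $N-o(N)$. Put $u=\Pi w$, with blocks $u_i$. Except with probability $e^{-cN}$,
\[
|u|^2\le3y,\qquad \sum_{i\notin B}|u_i|^2\ge y/4\quad\text{for every set $B$ of at most $k^{0.99}$ blocks}.
\]
Indeed, each bound is a chi-square estimate, and there are only $e^{o(k)}$ sets $B$. Let $B$ consist of the last block and of those with $|V_i'z|^2>1/2$ or $|u_i|^2>y$. Then $|B|\le2k^{24/25}+4$.

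Let $t=t_0/\sqrt y$ with $0<t_0\le1/4$. Keep $V_i=V_i'$ for $i\in B$. For $i\notin B$ set
\[
z_i=z-V_i'^TV_i'z,\qquad V_i=(I-t^2|z_i|^2u_iu_i^T)^{1/2}V_i'+t\,u_iz_i^T .
\]
Then $V_iV_i^T=I$. Also $V_i-V_i'=u_ia_i^T$ with $|a_i-tz_i|\le tt_0$, and $z_i\cdot z\ge1/2$. The columns of $V-V'$ lie in the range of $\Pi$, and $(\Lambda'-W')V'=0$. So the reduced objective decreases by
\[
\ip{\Lambda'-W'}{(V-V')(V-V')^T}\le C\sqrt y\,\|V-V'\|_F^2\le Ct_0^2\sqrt y .
\]
The contribution $2w^TVz$ of the appended row increases by
\[
2\sum_{i\notin B}|u_i|^2\,a_i\cdot z\ge t_0\sqrt y/8 .
\]
For a small fixed $t_0$ the net gain is at least $c\sqrt y$. Taking $\delta$ small completes the proof of (\ref{goal}).
\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}:}
By Proposition \ref{sdp}, $\bar\Sigma=G^TYG/k$ for a feasible minimizer $Y$. We have $\|G\|^2/k=n\lambda_1$ and
\[
\frac1kG^TY_0G=\frac{2n}{(n+1)\omega}\,\hat S(\hat S-\theta I)_+ .
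\]
Both $\theta$ and $\lambda_1$ are asymptotic to $\omega^2$. So Theorem \ref{invariant} gives (\ref{shape}) and the lower bound in (\ref{rank}).

If $\tau\to\infty$, then $r=d$ and the upper bound is trivial. By passing to subsequences we may assume that $\tau$ is bounded. Then $m\ge r\gtrsim k^{1/3}$, so Lemma \ref{blocks}(f) is available. We will bound the dimension of $\ker(\Lambda-W)$.

The matrix $E=\mathsf C-(\Lambda-W)/\omega$ is block-diagonal, and $EY=\mathsf CY$. As $0\preceq\mathsf C\preceq CI$,
\[
\tr E/N=\ip{\mathsf C}Y=o(\ep),\qquad \|E\|_F^2/N=\ip{\mathsf C^2}Y=o(\ep).
\]
By Lemma \ref{cavity}, $E\preceq(1-c)I$ for some constant $c>0$.

Fix $\delta\in(0,1)$ and suppose that
\begin{equation}\label{toobig}
\dim\ker(\Lambda-W)\ge\#\{j:\eta_j\le(1+\delta)\ep\}+\lceil\delta r\rceil .
\end{equation}
The kernel then contains a subspace of dimension $\lceil\delta r\rceil$ that is orthogonal to all eigenvectors with $\eta_j\le(1+\delta)\ep$. Let $Q$ be its projection, normalized to have trace one. Put $\tilde Q=TQT^T$ and $\mathcal E=\ip{\tilde H}{\tilde Q}$. Since $PT=P$ and $\|J\|\to0$,
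\begin{equation}\label{Q}
\mathcal E\ge(1-o(1))\delta\ep,\qquad e(\tilde Q)\le(1+o(1))\mathcal E,\qquad e(Q)\le3\mathcal E+2\ep .
\end{equation}
The last bound uses (\ref{JHJ}). By (\ref{C}),
\begin{equation}\label{below}
\ip EQ=\ip{\mathsf C}Q\ge(1-o(1))\mathcal E .
\end{equation}

We now bound $\ip EQ$ from above. Fix a small $t>0$, and let $\Pi$ be the spectral projection of $E$ onto $(t,\infty)$. It is block-diagonal, its rank is $o(\ep N)$, and
\[
E\preceq\min(E,t)+(1-c)\Pi .
\]
Both $\min(E,t)$ and $\Pi$ satisfy the trace and Frobenius conditions of Lemma \ref{upper}. That lemma gives
\[
\ip{\min(E,t)}Q\le2t\,e(Q)+o(\ep),\qquad \ip\Pi{\tilde Q}\le(1+t)\,e(\tilde Q)+o(\ep).
\]
By Lemma \ref{blocks}(f),
\[
\|\Pi JQ^{1/2}\|_F^2\le\rank\Pi\cdot\max_i\|J_i\|^2\,\|Q\|\lesssim\beta^2\ep^2m/(\delta r)=o(\ep).
\]
Hence $\ip\Pi Q\le(1+2t)e(\tilde Q)+o(\ep)$. Together with (\ref{Q}), these estimates give
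\[
\ip EQ\le\big(1-c+Ct/\delta+o(1)\big)\mathcal E .
\]
For $t$ small this contradicts (\ref{below}). So (\ref{toobig}) fails with probability tending to one. Since $\delta$ is arbitrary, (E2) gives $\dim\ker(\Lambda-W)\le(1+o(1))r$.\qed

\medskip
\noindent\textbf{Proof of Corollary \ref{explicit}:}
The statements on the rank follow from (\ref{rank}) and Lemma \ref{wishart}. In (b), $\omega\to1$. By (\ref{shape}) and Lidskii's inequality, $d\bar\Sigma/n$ and $2d(\hat S-\theta I)_+/(n+1)$ have the same limiting spectral distribution. It is the stated one because $d\sqrt y/(n+1)=\tau^{-1/2}$. Finally, $a\le-2$ if and only if $\sqrt{\tau_0}/2\ge\E(\xi+2)=2$.\qed

\medskip
\noindent\textbf{Proof of Corollary \ref{goe}:}
Take $n=1$ and $d=N^4$. By \cite{BDER,JL}, the matrix $(W-yI)/\sqrt y$ can be coupled to equal $A$ with probability tending to one. This affine change does not affect the maximizers. The proof of Theorem \ref{main} applies to every maximizer, so their rank is asymptotic to $r\sim2^{3/5}c_0N^{2/5}$. By Lemma \ref{wishart},
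\[
\ep\sim\frac5{2r}\sim\Big(\frac{15\pi}{4N}\Big)^{2/5},\qquad \ep-v\sim\frac{5\ep}7,\qquad \frac{\lambda_1-y}{\sqrt y}=2+o(\ep).
\]
Substituting in (\ref{value}) gives the expansion of the maximum.\qed

\end{document}
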